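# The Cost of Local Energy Norm Convergence: Sharp Bounds for Subspace Correction without Coarse Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of successive subspace correction for semidefinite systems assumes that every local solver converges in the energy norm. We determine what can be achieved under this assumption without coarse spaces. The model is the multilinear finite element Neumann problem on a uniform dyadic grid of a cube, with $n$ unknowns in dimension $d\ge2$. Corrections act on patches of bounded size, in any order that is fixed in advance, with repetitions allowed. We prove that halving the energy norm of every error takes at least $c\,n(\log n)^{3/2}$ corrections if $d=2$, and at least $c\,n(\log n)^{1/d}$ if $d\ge3$. These bounds hold for uniformly elliptic scalar coefficients and also for nonlinear solvers. For the Laplacian, and for patches of a sufficiently large fixed size, we construct linear, locally convergent solvers that attain both bounds up to a constant factor.

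*Mathematics subject classification:* 65F10, 65N22, 65N55, 65Y20.

*Key words:* Semidefinite systems, Subspace correction methods, Energy norm convergence, Lower bounds.

## 1. Introduction

We study the number of local corrections that an iterative method must spend on the problem

$$Au=b, \tag{1.1}$$

where $A$ is the symmetric positive semidefinite operator of a finite element Neumann problem with $n$ unknowns in dimension $d$, and $b$ lies in the range of $A$.

The convergence rate of a successive subspace correction method [9] is given by the identity of Xu and Zikatanov [10]. The identity was extended to semidefinite systems in [2, 8]; see [4, 5] for recent developments. Wu, Lee, Xu and Zikatanov [8] require only that each local solver converge in the energy norm on its own subspace. They characterize this property by two conditions, (H1) and (H2) below, and they apply their identity to prove uniform convergence of a multigrid method.

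These conditions leave much freedom. The solvers may be nonsymmetric, they may nearly preserve the energy, and a subspace may be visited many times. One may therefore ask whether coarse spaces are needed at all to reduce the error by a fixed factor in $O(n)$ work. The usual arguments do not decide this. Estimates for one-level Schwarz methods [7] concern exact or uniformly good solvers, and optimal SOR [11] already improves on Gauss–Seidel by an unbounded factor. Arguments based on the speed of propagation (see, e.g., [6]) apply to Jacobi and Krylov iterations, but one sequential sweep can carry information across the whole grid.

In this paper we answer the question for multilinear elements on a uniform dyadic grid of a cube. Set

$$\alpha=3/2\quad\text{if } d=2,\qquad \alpha=1/d\quad\text{if } d\ge3. \tag{1.2}$$

Suppose that the corrections act on patches of bounded size, that the list of patches does not depend on the data, and that no correction increases the energy of the error. Then halving every error takes at least $c\,n(\log n)^\alpha$ corrections (Theorem 3.1). Thus linear work is impossible in every dimension $d\geq 2$. We are not aware of a published superlinear bound that allows arbitrary orderings, repetitions and locally convergent solvers.

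The exponents in (1.2) are exact. For the Laplacian and patches of a sufficiently large fixed size, $O(n(\log n)^\alpha)$ linear corrections satisfying (H1) and (H2) suffice (Theorem 4.1). This construction serves to prove sharpness: its constants are large, and we do not count the work of computing the local solvers.

The lower bound uses a dyadic stopping time argument of the kind familiar in harmonic analysis. The construction uses standard multilevel theory [3, 9] and the device of shifted dyadic grids known as the one-third trick. The idea of obtaining a nonlocal reflection by conjugation with a recursive sequence of local isometries comes from quantum search on grids, as in Aaronson and Ambainis [1].

We write $|v|_A=(Av,v)^{1/2}$, and use the same symbol for the induced operator seminorm. The $L^2(X)$ norm is $\|\cdot\|_X$, with $X$ omitted for the whole domain. The measure of $X$ is $|X|$, the side of a cube $Q$ is $h_Q$, and distances are taken in the maximum norm. The relations $\lesssim$, $\gtrsim$ and $\simeq$ hide constants that depend only on $d$, the patch size and the ellipticity bound.

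Section 2 describes the class of methods. The lower bound is proved in Section 3, and the matching method is built in Section 4. Section 5 contains the proof of a technical lemma (Lemma 4.2).

## 2. Subspace Correction on Patches

We scale the mesh size to one. Let $\Omega=[0,N]^d$ with $d\ge2$ and $N=2^L$. For each integer $k\le L$, let $\mathcal D_k$ be the set of dyadic cubes of side $2^k$ in $\Omega$. For $0\le k\le L$, let $\mathcal M_k$ consist of the continuous functions that are multilinear on each cube of $\mathcal D_k$. Set $V=\mathcal M_0$, $n=\dim V$, and

$$(Au,v)=(u,v)_A=\int_\Omega\kappa\,\nabla u\cdot\nabla v\,dx,\qquad 1\le\kappa(x)\le\bar\kappa .$$

The null space $\mathcal N$ of $A$ consists of the constants.

Fix an integer $r\ge1$. A *patch* $\pi$ is a union of unit cells contained in a cube of side $r$, and $V(\pi)$ is the space of functions in $V$ that vanish outside $\pi$. Let $\pi_1,\dots,\pi_J$ be patches, not necessarily distinct, and let $V_i\subset V(\pi_i)$ be subspaces. The $i$th correction adds to the iterate an element of $V_i$ that depends linearly on the restriction of the residual to $V_i$. Equivalently, the errors satisfy

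$$e_i=(I-T_i)e_{i-1},\qquad e_J=E_Je_0,\qquad E_J=(I-T_J)\cdots(I-T_1),$$

where $T_i:V\to V_i$ is linear and vanishes on the $A$-orthogonal complement of $V_i$. The assumptions of [8] are:

**(H1)** There is $\omega_i\in(0,2)$ with $|T_iv|_A^2\le\omega_i(T_iv,v)_A$ for all $v\in V_i$.

**(H2)** There is $\beta_i>0$ with $|T_iv|_A^2\ge\beta_i|v|_A^2$ for all $v\in V_i$.

By [8, Theorem 2.1 and Section 3.1], they hold if and only if $I-T_i$ is a strict contraction of $V_i$ in the energy seminorm. In particular they imply $|e_i|_A\le|e_{i-1}|_A$. The lower bound needs much less.

**Definition 2.1.** Let $\Gamma\ge1$. The list $\pi_1,\dots,\pi_J$ is *$\Gamma$-admissible* if for every $e_0\in V$ there exist $e_1,\dots,e_J\in V$ with

$$e_{i-1}-e_i\in V(\pi_i),\qquad |e_i|_A\le\Gamma|e_0|_A\quad(1\le i\le J),\qquad |e_J|_A\le\tfrac12|e_0|_A .$$

Here the corrections may be nonlinear and may use full knowledge of $e_0$. Only the list of patches must be the same for all $e_0$. A method with (H1), (H2) and $|E_J|_A\le1/2$ has a $1$-admissible list.

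## 3. Lower Bound for the Number of Corrections

A smooth function can be added piece by piece at bounded energy only if earlier and later pieces overlap. We show that such overlaps are needed on all scales, and that they must be paid for by repeated visits. In this section the list is $\Gamma$-admissible. We may assume that $L$ exceeds a suitable constant.

### 3.1. Trajectories, cuts and blocks

A *trajectory* is a sequence $e_0,\dots,e_J$ in $V$ with $e_{i-1}-e_i\in V(\pi_i)$ and $\|\nabla e_i\|\le1$ for all $i$.

Let $\xi$ be a linear functional on $V$ that vanishes on $\mathcal N$, and let $e_0$ maximize $\xi$ subject to $|e_0|_A=1/\Gamma$. Definition 2.1 gives a trajectory with $\xi(e_0-e_J)\ge\xi(e_0)/2$. Hence

$$\xi(e_0-e_J)\gtrsim\Gamma^{-1}\,|\xi(\varphi)|/\|\nabla\varphi\|\qquad\forall\varphi\in V\setminus\mathcal N. \tag{3.1}$$

For a dyadic cube $R$ with $h_R\ge4$, let $\xi$ be the difference of the integrals over two children of $R$. Let $\varphi$ be the hat function whose support is the first child. We obtain a trajectory with

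$$\|e_0-e_J\|_{L^1(R)}\gtrsim\Gamma^{-1}h_R^{1+d/2}. \tag{3.2}$$

In particular every cube of $\mathcal D_2$ overlaps a patch, so $J\gtrsim|\Omega|$.

For an integer interval $I=(s,t]\subset(0,J]$ and $s\le\tau\le t$, put

$$S_I=\bigcup_{i\in I}\pi_i,\qquad O(I,\tau)=S_{(s,\tau]}\cap S_{(\tau,t]}.$$

For every trajectory, the function $f_I=e_s-e_t$ vanishes outside $S_I$.

Fix a dyadic cube $R_0$, called the root, and set

$$m=m(R_0)=|R_0|+\#\{i:\ |\pi_i\cap R_0|>0\}.$$

Thus $m(\Omega)\lesssim J$. We attach a partition $\mathcal P_Q$ of $(0,J]$ into intervals to every dyadic cube $Q\subset R_0$, going from large cubes to small ones. Start with the partition of the parent of $Q$, or with the trivial partition if $Q=R_0$. As long as some interval $I$ and time $\tau$ satisfy $|O(I,\tau)\cap Q|\ge|Q|/2$, divide $I$ at $\tau$ and record the *cut* $(Q,I,\tau)$. The partitions depend only on the list of patches and the root.

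When the process stops, $|O(I,\tau)\cap Q|<|Q|/2$ for all $I=(s,t]\in\mathcal P_Q$ and all $\tau$. Therefore

$$|Q\setminus S_{(s,\tau]}|\le\tfrac38|Q|\quad\Longrightarrow\quad|Q\setminus S_{(\tau,t]}|\ge\tfrac18|Q|. \tag{3.3}$$

Let $\varepsilon=1/(40d)$, and let $h_0$ be the least power of two with $h_0\ge32r$. A *block* is a pair $(Q,I)$ with $h_Q\ge h_0$ and $I\in\mathcal P_Q$. For a power of two $\theta\le1$, the block is *$\theta$-good* if

$$\sum h_W^{d-1}\le\varepsilon h_Q^{d-1}, \tag{3.4}$$

where the sum runs over the cuts $(W,I,\tau)$ of this same interval $I$ with $W\subset Q$ and $h_W\ge\theta h_Q$. Every block is $1$-good, since the sum is then empty.

**Lemma 3.1.** *For every level $k$ and every $\theta$,*

$$\sum_{\text{cuts }(W,I,\tau)}|W|\lesssim m,\qquad \sum_{(Q,I):\,Q\in\mathcal D_k}|Q|\lesssim m,\qquad \sum_{(Q,I)\text{ not }\theta\text{-good}}|Q|\lesssim\frac m\theta .$$

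*Proof.* Consider the sum of $|S_I\cap Q|$ over the cubes $Q\subset R_0$ of one level and the intervals $I\in\mathcal P_Q$. It is at most $\sum_i|\pi_i\cap R_0|\le r^dm$. Passing a partition to the children does not change it, and a cut on $W$ increases it by at least $|W|/2$. This proves the first estimate. The second follows because $\#\mathcal P_Q-1$ is the number of cuts on cubes containing $Q$.

If $(Q,I)$ is not $\theta$-good, then $|Q|\le\varepsilon^{-1}h_Q\sum h_W^{d-1}$ with the sum of (3.4). A given cut occurs for at most one block on each level, and only when $h_Q\le h_W/\theta$. Its total contribution is thus at most $2|W|/(\varepsilon\theta)$. □

Choose a point $x_\tau\in\pi_\tau$ for each $\tau$. For a trajectory and a block $(Q,I)$ with $I=(s,t]$, let $Q^\tau$ be the set of points of $Q$ at distance at least $\varepsilon h_Q$ from $x_\tau$. Define

$$a=h_Q^{-1}\|f_I\|_Q,\qquad g=\|\nabla e_s\|_Q+\|\nabla e_t\|_Q,\qquad \mathcal E=\frac1{|Q|}\sum_{\tau\in I,\ |\pi_\tau\cap Q|>0}\|\nabla e_\tau\|^2_{Q^\tau}.$$

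The next lemma says that little is accomplished during $I$ unless the overlaps are thick.

**Lemma 3.2.** *Every block satisfies $a\lesssim1$. If the block is $\theta$-good and $\theta\le\varepsilon$, then*

$$a\lesssim\sqrt{\theta\min\{1,\mathcal E\}}+g. \tag{3.5}$$

*Proof.* We use the Poincaré inequality in the form

$$\|f\|_Q\lesssim\|f\|_X+h_Q\|\nabla f\|_Q\qquad\text{if } X\subset Q,\ |X|\gtrsim|Q|. \tag{3.6}$$

It also holds on the union of two equal cubes with a common face.

Let $\tau$ be the last time in $[s,t]$ with $|Q\setminus S_{(s,\tau]}|\ge|Q|/4$. Then $e_s-e_\tau$ vanishes on a quarter of $Q$. Either $\tau=t$, or (3.3) applies and $e_\tau-e_t$ vanishes on an eighth of $Q$. Now (3.6) gives $a\lesssim1$.

To prove (3.5), write $h=h_Q$ and divide $Q$ into dyadic *tiles* $q$ of side $\theta h$. Put $y_q(\tau)=|q\setminus S_{(s,\tau]}|/|q|$, and let $\Psi(\tau)$ be the average over the tiles of

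$$\min\{1,\max\{0,\,4y_q(\tau)-\tfrac12\}\}.$$

Then $\Psi(s)=1$ and $0\le\Psi(\tau-1)-\Psi(\tau)\le4|\pi_\tau\cap Q|/|Q|$.

If $\Psi(t)\ge1/4$, then $f_I$ vanishes on a fixed fraction of $Q$, and (3.6) gives $a\lesssim g$. Otherwise there are at least $|Q|/(16r^d)$ times $\tau\in I$ with $|\pi_\tau\cap Q|>0$ and $1/4\le\Psi(\tau)\le3/4$. We fix one of them for which

$$\|\nabla e_\tau\|_{Q^\tau}^2\lesssim\min\{1,\mathcal E\}.$$

At most three quarters of the tiles have $y_q(\tau)\ge3/8$, and at least one quarter have $y_q(\tau)>1/8$. We can therefore color the tiles so that black tiles have $y_q(\tau)>1/8$, white tiles have $y_q(\tau)<3/8$, and each color takes at least a quarter of the tiles.

A *rod* is a full row of tiles in a coordinate direction. Two independent random tiles have different colors with probability at least $3/8$. Join them by changing one coordinate at a time. Each change takes place in a uniformly distributed rod. Hence, in some direction, a fraction at least $3/(8d)$ of the rods contain both colors.

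From these rods, discard those that have a tile inside a cube $W$ occurring in (3.4), and those that are not contained in $Q^\tau$. The fractions discarded are at most $\varepsilon$ and $4\varepsilon$. The remaining rods fill a set $X\subset Q^\tau$ with $|X|\ge|Q|/(4d)$.

Each remaining rod $\lambda$ contains a black tile $q$ next to a white tile $q'$. The function $e_s-e_\tau$ vanishes on an eighth of $q$. The interval $I$ has not been cut on the way from $Q$ to $q'$, so $I\in\mathcal P_{q'}$. By (3.3), $e_\tau-e_t$ vanishes on an eighth of $q'$. Applying (3.6) to both functions on $q\cup q'$, we get

$$\|f_I\|_q\lesssim\theta h\,\big(\|\nabla e_s\|_\lambda+\|\nabla e_\tau\|_\lambda+\|\nabla e_t\|_\lambda\big).$$

Integration along the rod then gives

$$\|f_I\|_\lambda^2\lesssim\theta^{-1}\|f_I\|_q^2+h^2\|\nabla f_I\|_\lambda^2\lesssim h^2\big(\theta\|\nabla e_\tau\|_\lambda^2+\|\nabla e_s\|_\lambda^2+\|\nabla e_t\|_\lambda^2\big).$$

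Summing over the remaining rods and using (3.6) once more proves (3.5). □

### 3.2. The lower bound

Fix a trajectory, a dyadic cube $R\subset R_0$, and a side $h=2^k$ with $h_0\le h\le h_R$. Let $\sum'$ run over the blocks with $Q\subset R$ and $h_Q=h$. Since $e_0-e_J=\sum_{I\in\mathcal P_Q}f_I$ for each $Q$,

$$\|e_0-e_J\|_{L^1(R)}\le h^{1-d/2}\,{\sum}'\,|Q|\,a. \tag{3.7}$$

An endpoint of an interval of $\mathcal P_Q$ is $0$, $J$, or the time of a cut on some $W\supset Q$. For a fixed cut, the Cauchy–Schwarz inequality gives $\sum_{Q\subset W\cap R}|Q|\,\|\nabla e_\tau\|_Q\le h^{d/2}|W\cap R|^{1/2}$. Therefore

$${\sum}'\,|Q|\,g\lesssim h^{d/2}\Big(|R|^{1/2}+\sum_{\text{cuts},\ h_W\ge h}|W\cap R|^{1/2}\Big). \tag{3.8}$$

In the plane, all scales can be used for a single trajectory.

**Lemma 3.3.** *Let $d=2$, and let $R_0$ have side $2^K\ge h_0^2$. Then every trajectory satisfies*

$$\|e_0-e_J\|_{L^1(R_0)}\lesssim m(R_0)/K .$$

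*Proof.* Inequality (3.7) holds with $R=R_0$ on at least $K/2$ levels. So it suffices to show that $\sum|Q|a\lesssim m$, where the sum runs over the blocks of all levels.

By (3.8) and Lemma 3.1, $\sum|Q|g\lesssim m$. We also have $\sum|Q|\mathcal E\lesssim m$. Indeed, for fixed $\tau$, the sets $Q^\tau$ with $|\pi_\tau\cap Q|>0$ lie in the annuli $\varepsilon h_Q\le|x-x_\tau|\le2h_Q$, so they have bounded overlap.

It remains to treat the *large* blocks, those with $a>C_1(g+\mathcal E)$ for a constant $C_1\ge1$. Since $a\lesssim1$, each large block admits a power of two $\theta\le\varepsilon$ with $\theta\simeq a$. If the block were $\theta$-good, (3.5) would give $a\lesssim\mathcal E+g$. We fix $C_1$ so large that this is impossible. Then (3.4) fails, and

$$|Q|a=h_Q\|f_I\|_Q\lesssim\sum h_W\|f_I\|_Q. \tag{3.9}$$

Each cut $(W,I,\tau)$ in this sum satisfies $W\subset Q$ and $h_W\gtrsim ah_Q=\|f_I\|_Q$.

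Fix a cut $(W,I,\tau)$. The large blocks $(Q,I)$ for which it occurs in (3.9) have nested cubes. Let $Q'$ be the biggest of these. Since its block is large,

$$h_{Q'}\|\nabla f_I\|_{Q'}\le\|f_I\|_{Q'}\lesssim h_W .$$

For $Q\subset Q'$, Hölder's inequality and the embedding $H^1\subset L^4$ give

$$\|f_I\|_Q\le h_Q^{1/2}\|f_I\|_{L^4(Q')}\lesssim(h_Q/h_{Q'})^{1/2}h_W .$$

The total contribution of this cut to (3.9) is thus $O(|W|)$, and Lemma 3.1 completes the proof. □

We can now prove the main result of the paper.

**Theorem 3.1.** *Let $\alpha$ be given by* (1.2). *There is $c=c(d,r,\bar\kappa)>0$ such that every $\Gamma$-admissible list of patches has length*

$$J\ge c\,\Gamma^{-1}\,n(\log n)^\alpha .$$

*In particular, $J\ge c\,n(\log n)^\alpha$ for every method of Section 2 that satisfies* (H1), (H2) *and $|E_J|_A\le1/2$.*

*Proof.* Since $m(\Omega)\lesssim J$, it suffices to show that $m(\Omega)\gtrsim\Gamma^{-1}|\Omega|L^\alpha$.

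*The case $d=2$.* By averaging, there is $R\in\mathcal D_{\lfloor L/2\rfloor}$ with $m(R)/|R|\lesssim m(\Omega)/|\Omega|$. Let $\xi(v)$ be the mean of $v$ over $R$ minus its mean over $\Omega$. Let $\varphi$ be the nodal interpolant of $\log\big(N/(h_R+|x-x_R|)\big)$, where $x_R$ is the center of $R$. Then $\xi(\varphi)\gtrsim L$ and $\|\nabla\varphi\|^2\lesssim L$. Take the trajectory of (3.1), and apply Lemma 3.3 with the roots $R$ and $\Omega$. We obtain

$$\frac{\sqrt L}{\Gamma}\lesssim\xi(e_0-e_J)\lesssim\frac{m(\Omega)}{|\Omega|\,L},$$

as required.

*The case $d\ge3$.* Take $R_0=\Omega$ and a power of two $\eta\simeq L^{-1/d}$. For each block, let $\theta(Q,I)$ be the least power of two $\theta\in[1/L,1]$ for which it is $\theta$-good. Lemma 3.2 gives $a\lesssim\sqrt{\theta(Q,I)}+g$ for every trajectory. A block with $\theta(Q,I)=\theta\ge2/L$ is not $(\theta/2)$-good. So Lemma 3.1 yields

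$$\sum_{\text{blocks}}|Q|\sqrt{\theta(Q,I)}\lesssim L^{-1/2}\cdot Lm+\sum_{\text{dyadic }\theta\ge2/L}\frac m{\sqrt\theta}\lesssim m\sqrt L. \tag{3.10}$$

There are at least $L/2$ dyadic sides $h$ with $h_0\le h\le\eta N$. For each of them, and each dyadic cube $R$ of side $h/\eta$, take the trajectory of (3.2). Then (3.7) gives

$$\Gamma^{-1}\eta^{d/2-1}|R|\lesssim{\sum}'\,|Q|\big(\sqrt{\theta(Q,I)}+g\big). \tag{3.11}$$

The measure $|W\cap R|$ in (3.8) equals $0$, $|R|$ or $|W|$, so

$$h^{d/2}|W\cap R|^{1/2}\le|W\cap R|\big(\eta^{d/2}+(h/h_W)^{d/2}\big).$$

Sum (3.11) over all $R$ and $h$, and use (3.8), (3.10) and Lemma 3.1. The result is

$$\Gamma^{-1}\eta^{d/2-1}L|\Omega|\lesssim m\big(\sqrt L+L\eta^{d/2}+1\big).$$

Since $\eta^{d/2}\simeq L^{-1/2}$, this means $m\gtrsim\Gamma^{-1}\eta^{-1}|\Omega|\simeq\Gamma^{-1}L^{1/d}|\Omega|$. □

Thus a method that halves every error with a fixed list of $O(n)$ patches must let the energy norm of some error grow by a factor of order at least $(\log n)^\alpha$ on the way.

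## 4. A Method That Attains the Lower Bound

From now on $\kappa=1$, and all constants depend only on $d$. We first give a uniformly convergent method with large subspaces. We then factor each of its projections into corrections on patches.

Orthogonality, adjoints and operator norms refer to the energy inner product on $H=V/\mathcal N$. We write $P_U$ for the orthogonal projection onto a subspace $U$. A *step* is an operator on $H$ that maps some $V(\pi)$ into itself with norm at most one and is the identity on the orthogonal complement of $V(\pi)$.

Let $\Pi_k$ be the $L^2$ projection onto $\mathcal M_k$, and let $\Pi_{L+1}$ be the $L^2$ projection onto $\mathcal N$. We use the standard multilevel estimates [3, 9]

$$\sum_{k=0}^L4^{-k}\|(\Pi_k-\Pi_{k+1})v\|^2\lesssim|v|_A^2,\qquad \Big|\sum_{k=0}^Lv_k\Big|_A^2\lesssim\sum_{k=0}^L4^{-k}\|v_k\|^2, \tag{4.1}$$

valid for $v\in V$ and $v_k\in\mathcal M_k$. For $v\in\mathcal M_k$, scaling gives

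$$\|v\|^2\simeq2^{kd}\sum_xv(x)^2,\qquad|v|_A^2\simeq2^{k(d-2)}\sum_{x\sim x'}\big(v(x)-v(x')\big)^2, \tag{4.2}$$

where the sums run over the nodes and the edges of the grid of $\mathcal M_k$.

Let $K_*$ be a large constant. For $K\le L$, put $K'=\lceil3K/4\rceil$ if $K>K_*$, and $K'=0$ otherwise. For a node $z$ of $\mathcal M_K$, let $\Omega_z$ be the support of its hat function, and set

$$U_{K,z}=\{v\in\mathcal M_{K'}:\ v=0\text{ outside }\Omega_z\}.$$

Define $K_0=L$ and $K_{i+1}=K_i'$ until zero is reached. For each $K_i>0$, divide the nodes $z$ of $\mathcal M_{K_i}$ into $2^d$ colors according to the parities of the coordinates of $2^{-K_i}z$.

**Lemma 4.1.** *Apply exact solvers on all the spaces $U_{K_i,z}$ with $K_i>0$, in the order of decreasing $i$ and color by color. The resulting error operator $E$ satisfies $|E|_A\le\delta$ for some $\delta=\delta(d)<1$.*

*Proof.* Spaces with the same $i$ and the same color $c$ are mutually orthogonal. We merge them into one space $U_{i,c}$ with projection $P_{i,c}$. For exact solvers on an ordered decomposition of $V$, the identity of [8, Corollary 3.1] reads

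$$\frac1{1-|E|_A^2}=\sup_{|v|_A=1}\ \inf_{\sum v_j\in v+\mathcal N}\ \sum_j\Big|P_j\sum_{l\ge j}v_l\Big|_A^2, \tag{4.3}$$

where $v_j$ lies in the $j$th subspace.

Let $v_i$ be the sum of $(\Pi_k-\Pi_{k+1})v$ over $K_{i+1}\le k<K_i$, with the term $k=L$ added to $v_0$. Multiply $v_i$ by the sum of the hat functions of $\mathcal M_{K_i}$ of color $c$, and let $v_{i,c}\in U_{i,c}$ be the interpolant of the product in $\mathcal M_{K_{i+1}}$. Then $\sum v_{i,c}\in v+\mathcal N$. By (4.1) and (4.2),

$$\sum_{i,c}|v_{i,c}|_A^2\lesssim\sum_i\big(|v_i|_A^2+4^{-K_i}\|v_i\|^2\big)\lesssim|v|_A^2 .$$

Let $u\in\mathcal M_k$ with $k\ge K_i$. Multilinear polynomials are harmonic, so $u$ is orthogonal to $U_{K_i,z}$ whenever $\Omega_z$ lies in the interior of a cube of $\mathcal D_k$. The other sets $\Omega_z$ cover a fraction $O(2^{K_i-k})$ of each such cube, and $\nabla u$ is a polynomial of bounded degree on the cube. Hence $|P_{i,c}u|_A^2\lesssim2^{K_i-k}|u|_A^2$. It follows that

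$$|P_{i,c}v_{j,c'}|_A\lesssim2^{-(i-j)/2}|v_{j,c'}|_A\qquad(j\le i).$$

By Young's inequality for sequences, (4.3) is bounded by a constant. □

Now fix $K>K_*$ and $z$, and write $M=2^K$ and $U=U_{K,z}$. If $\Omega_z=\Omega$, we replace $U$ by its subspace of functions with mean zero, which does not change its image in $H$. In either case

$$\|u\|\lesssim M|u|_A\quad\forall u\in U,\qquad p:=\dim U\simeq M^{d/4}. \tag{4.4}$$

Let $\iota$ be the inclusion of $U$, and let $\phi_x$ be the nodal basis function of $V$ at the node $x$. The next lemma builds all functions of $U$ node by node at bounded energy.

**Lemma 4.2.** *There are linear maps $F_0=0,F_1,\dots,F_{t_*}=\iota$ from $U$ to $V$, and nodes $x_1,\dots,x_{t_*}$ within distance $2M$ of $z$, with the following properties.*

(a) *$|F_tu|_A\le\frac43|u|_A$, and $(F_t-F_{t-1})u$ is a multiple of $\phi_{x_t}$.*

(b) *$t_*+\sum_{t\ge2}|x_t-x_{t-1}|\lesssim M^dK^\alpha$.*

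(c) *The indices $1,\dots,t_*$ split into $O(M^{d/4}K^{1+\alpha})$ runs of consecutive indices. For each run there is a subspace $Y\subset U$, of codimension at most $p_0=p_0(d)$, such that $F_{t-1}u$ and $F_tu$ vanish within distance $2$ of $x_t$ for all $u\in Y$ and all $t$ in the run.*

*Proof.* See Section 5. □

To turn these maps into steps, we keep the energy constant by exchanging it with a few nodal basis functions.

**Lemma 4.3.** *If $K_*$ and the patch size are sufficiently large constants, then $I-P_U$ is a product of $O(M^dK^\alpha)$ steps.*

*Proof.* Let $G,G':U\to H$ be isometries whose difference has its range in some $V(\pi)$. Their components orthogonal to $V(\pi)$ agree, so $P_{V(\pi)}Gu\mapsto P_{V(\pi)}G'u$ is a well defined isometry. It extends to an orthogonal map of $V(\pi)$. Thus an orthogonal step takes $G$ to $G'$. We call such a passage a *move*.

A *register* is a normalized function $\phi_x$ for which all coordinates of $x$ are odd. The supports of the registers are the cubes of $\mathcal D_1$. So the registers are orthonormal, and their span $\mathcal W$ is orthogonal to $\mathcal M_1\supset U$. Put

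$$\hat F_t=2^{-1/2}(I-P_{\mathcal W})F_t,\qquad\Theta_t=I-\hat F_t^*\hat F_t .$$

By (a), $\Theta_t$ is positive definite. Also $\Theta_0=I$, $\hat F_{t_*}=\iota/\sqrt2$ and $\Theta_{t_*}=I/2$. If $C:U\to\mathbb R^p$ satisfies $C^*C=\Theta_t$, and $\psi_1,\dots,\psi_p$ are distinct registers, then

$$Gu=\hat F_tu+\sum_{j=1}^p(Cu)_j\,\psi_j \tag{4.5}$$

is an isometry. We say that $\psi_j$ holds the $j$th row of $C$, and that unused registers hold zero. An orthogonal transformation of the contents of two registers in one patch is a move. In particular, so is an exchange of their contents.

The function $(I-P_{\mathcal W})\phi_{x_t}$ is supported within distance $2$ of $x_t$. Let $t$ belong to a run, and let $u\in Y$. By (c), $\hat F_tu=\hat F_{t-1}u$, and for every $v\in U$,

$$((\Theta_{t-1}-\Theta_t)u,v)_A=\tfrac12\big(F_tu,\,(I-P_{\mathcal W})(F_t-F_{t-1})v\big)_A=0 .$$

Take an orthonormal basis of $U$ whose first $p-p_0$ vectors lie in $Y$. In this basis the first $p-p_0$ rows of $\Theta_t$ do not change during the run. The same is then true of the upper triangular Cholesky factor $C_t$ of $\Theta_t$. Hence the passage from $(\hat F_{t-1},C_{t-1})$ to $(\hat F_t,C_t)$ in (4.5) is a move, provided that the last $p_0$ rows are held near $x_t$.

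Divide $\Omega$ into dyadic cubes of a fixed size, called sites, each containing more than $p_0$ registers. In each site reserve one register for storage and $p_0$ for transport. Choose a chain of $p$ distinct, successively adjacent sites in $\Omega_z$, and call their storage registers the *depot*. We start from an isometry $G_0$ of $U$ onto the span of the depot. For each run we do the following.

1. Convert the factor held in the depot into the Cholesky factor for the basis of this run. The two differ by an orthogonal matrix, which is a product of $O(p^2)$ orthogonal transformations of two consecutive rows.
2. Carry the last $p_0$ rows through the transport registers to the site of the first node of the run. This takes $O(M)$ exchanges.
3. Follow the nodes $x_t$ of the run with these rows, passing from $t-1$ to $t$ at each node.
4. Return the rows to the depot in $O(M)$ exchanges.

After the last run, we convert the factor in the depot once more and arrive at

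$$G=(\iota+G_0)/\sqrt2 .$$

By (b), (c) and (4.4), the number of moves is at most a constant times

$$M^dK^\alpha+M^{d/4}K^{1+\alpha}(M^{d/2}+M)\lesssim M^dK^\alpha .$$

Let $\mathcal O$ be the product of the corresponding orthogonal steps, so that $\mathcal OG_0=G$. The reflection

$$\Sigma=\mathcal O\,(I-2G_0G_0^*)\,\mathcal O^{-1}=I-2GG^*$$

satisfies $\Sigma G_0=G_0-\sqrt2\,G=-\iota$. Therefore

$$I-P_U=\Sigma\,(I-G_0G_0^*)\,\Sigma .$$

Each of $I-G_0G_0^*$ and $I-2G_0G_0^*$ is a product of $p$ steps, one for each register of the depot. The inverse of an orthogonal step is a step, and the lemma follows. □

**Theorem 4.1.** *Let $\kappa=1$. There is $r_0=r_0(d)$ such that, for $r\ge r_0$, some method of Section 2 satisfies* (H1), (H2), *$|E_J|_A\le1/2$ and $J\lesssim n(\log n)^\alpha$. Hence, for each fixed $r\ge r_0$, the least number of corrections of such a method is*

$$J_{\min}\simeq\begin{cases}n(\log n)^{3/2},&d=2,\\ n(\log n)^{1/d},&d\ge3.\end{cases}$$

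*Proof.* Choose $r_0\ge2^{K_*+1}$ large enough for Lemma 4.3. If $K_i\le K_*$, the exact solver on $U_{K_i,z}$ is a single step. For the other levels we use Lemma 4.3. Level $i$ has $O(n2^{-dK_i})$ subspaces, and the $K_i$ decrease geometrically. So the operator $E$ of Lemma 4.1 is a product of $O(n\sum_iK_i^\alpha)=O(nL^\alpha)$ steps. A fixed power of $E$ has norm at most $1/4$.

In this power, multiply the restriction of each step to its patch space by a common factor slightly smaller than one. Each step then becomes an operator $I-T_i$ that contracts its patch space strictly, so (H1) and (H2) hold. By continuity, the factor can be chosen so that $|E_J|_A\le1/2$. The matching lower bound is Theorem 3.1. □

We remark that $\max_i\omega_i$ must tend to $2$ in any such family of methods. If all $\omega_i\le\omega<2$, then (H1) gives $\sum_i|e_{i-1}-e_i|_A^2\le\frac{\omega}{2-\omega}|e_0|_A^2$. For large $N$ we have $\|v\|_{L^1}\lesssim|v|_A$ on each patch space, so (3.2) with $R=\Omega$ yields $J\gtrsim(2-\omega)\,n^{1+2/d}$. The optimal methods thus lie outside the range in which the constants of [8, Theorem 3.2] stay bounded.

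## 5. Proof of Lemma 4.2

We split $u\in U$ into a bounded number of parts, and build each part by a recursive bisection with thin overlaps. Put $\ell=\lceil d^{-1}\log_2K\rceil$, and let $\theta$ be the power of two in $(1/(2K),1/K]$. Fix an odd integer $\nu>d$ and an integer $c_0$ with $2^{c_0}\ge8\nu$. Since $K>K_*$, we may assume that $c_0\le\ell\le K'$. In this section, products of functions are taken node by node on the finest grid.

**The splitting.** For $0\le s<\nu$ and $0\le j\le K$, let $\sigma_s=\lfloor s2^K/\nu\rfloor$. Let $\mathcal G_{s,j}$ be the set of points having a coordinate in $\sigma_s+2^j\mathbb Z$. These sets decrease as $j$ grows. Modulo $2^j$, the numbers $s2^K/\nu$ are the $\nu$ distinct multiples of $2^j/\nu$. A coordinate can therefore be closer than $2^j/(2\nu)$ to at most one of them. As $\nu>d$, every point has distance at least $2^j/(2\nu)-1$ from $\mathcal G_{s,j}$ for some $s$.

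Write $u=\sum_{k=K'}^Ku^k$, where $u^k=(\Pi_k-\Pi_{k+1})u$ for $k<K$ and $u^K=\Pi_Ku$. Set $\gamma_k=2^{-k}\|u^k\|$. By (4.1) and (4.4),

$$\sum_k\gamma_k^2\lesssim|u|_A^2. \tag{5.1}$$

Expand $u^k$ in the nodal basis of the finer space $\mathcal M_{k-\ell}$. Assign each node of that space to an $s$ for which its distance from $\mathcal G_{s,k-\ell+c_0}$ is at least $3\cdot2^{k-\ell}$. This gives a linear splitting $u^k=\sum_su_s^k$ with

$$\|u^k_s\|\lesssim2^k\gamma_k,\qquad\|u_s^k\|_{L^\infty}\lesssim2^{k(1-d/2)}\gamma_k, \tag{5.2}$$

$$u_s^k=0\ \text{ within distance }2^{k-\ell}\text{ of }\mathcal G_{s,j}\quad\text{if }j\ge k-\ell+c_0. \tag{5.3}$$

Put $u_s=\sum_ku^k_s\in\mathcal M_{K'-\ell}$. By (4.1), (5.1) and (5.2), $|u_s|_A\lesssim2^\ell|u|_A$ and $\|u_s\|\lesssim M|u|_A$.

Let $B^0$ be the box of nodes of $\Omega$ within distance $2M$ of $z$. Let $0\le\zeta\le1$ be a cutoff with Lipschitz constant $1/M$ that equals one on $\Omega_z$ and vanishes at the nodes outside $B^0$. The functions $v_s=\zeta u_s$ satisfy

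$$\sum_sv_s=u,\qquad|v_s|_A\lesssim2^\ell|u|_A. \tag{5.4}$$

**The bisection.** For each $s$ we form a binary tree of boxes of nodes with root $B^0$. The *size* $\lambda$ of a box is the number of nodes on a longest side. A box of size one is a leaf.

For any other box, let $j\ge0$ be the largest integer with $2^j\le\max\{1,\lambda/16\}$, and put $w=\max\{1,\theta2^j\}$. We call $j$ the order and $w$ the width of the bisection. Let $\bar x$ denote the coordinate of $x$ along the chosen longest side, where it takes the values $y_0+1,\dots,y_0+\lambda$. Let $y$ be a point of $\sigma_s+2^j\mathbb Z$ nearest to $y_0+\lambda/2$, and define

$$\rho(x)=\min\{1,\max\{0,(\bar x-y)/w\}\}.$$

The first child consists of the nodes of the box with $\bar x<y+w$ and carries the factor $1-\rho$. The second consists of those with $\bar x>y$ and carries the factor $\rho$.

Each child has between one third and two thirds of the nodes of its parent, and together they have at most $1+\theta$ times as many. Hence the boxes have bounded aspect ratio, the depth is $O(K)$, and each order occurs $O(1)$ times on a branch. Since $(1+\theta)^{O(K)}\lesssim1$, any family of boxes, none a descendant of another, has $O(M^d)$ nodes counted with multiplicity. It follows that

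$$\#\{\text{boxes of size in }[\lambda,2\lambda)\}\lesssim(M/\lambda)^d. \tag{5.5}$$

List the leaves in depth-first order. Each box that is not a leaf is the lowest common ancestor of exactly one pair of consecutive leaves. By (5.5) and $d\ge2$, both the number of leaves and the length of the path through them are $O(M^d)$.

The *weight* of a leaf is the product of the factors on its branch. On $B^0$ it vanishes except at the node of the leaf. The weights add up to one.

**The energy of a partial sum.** Let $\chi$ be the sum of the weights up to and including a given leaf. We claim that

$$|\chi v_s|_A\le\Lambda|u|_A\qquad\text{with }\Lambda\simeq K^\alpha. \tag{5.6}$$

Let $\rho_1,\dots,\rho_D$ be the factors on the branch of this leaf, starting from the root. Then $\chi=\chi^1$, where

$$\chi^{D+1}=1,\qquad\chi^i=\delta_i(1-\rho_i)+\rho_i\chi^{i+1},$$

and $\delta_i$ is $0$ or $1$ according as the branch takes the first or the second child. All $\chi^i$ take values in $[0,1]$. For neighboring nodes $x\sim x'$,

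$$|\chi^i(x)-\chi^i(x')|\le|\rho_i(x)-\rho_i(x')|+\rho_i(x)\,|\chi^{i+1}(x)-\chi^{i+1}(x')| .$$

Let the $i$th bisection on the branch have order $j_i$ and width $w_i$. Let $Z_i$ be the set of nodes of the bisected box with $y\le\bar x\le y+w_i$. Then $\#Z_i\lesssim w_i2^{j_i(d-1)}$, and for $x\in B^0$,

$$|\chi(x)-\chi(x')|\le\min\Big\{1,\sum_iw_i^{-1}1_{Z_i}(x)\Big\}\lesssim\max_iw_i^{-1}1_{Z_i}(x).$$

The last inequality holds because each width greater than one is a power of two that occurs $O(1)$ times. By (4.2),

$$|\chi v_s|_A^2\lesssim|v_s|_A^2+\sum_i\Big(\sum_kw_i^{-1}\|u^k_s\|_{\ell^2(Z_i)}\Big)^2. \tag{5.7}$$

By (5.3), the term with indices $(i,k)$ vanishes unless $2^{k-\ell}<w_i$ or $k>j_i+\ell-c_0$. In the first case $w_i=\theta2^{j_i}$, and the first bound in (5.2) gives

$$w_i^{-1}\|u^k_s\|_{\ell^2(Z_i)}\lesssim2^\ell\,\frac{2^{k-\ell}}{\theta2^{j_i}}\,\gamma_k. \tag{5.8}$$

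In the second case, the second bound in (5.2) and $w_i\ge\theta2^{j_i}$ give

$$w_i^{-1}\|u^k_s\|_{\ell^2(Z_i)}\lesssim\theta^{-1/2}\,2^{(j_i-k)(d-2)/2}\,\gamma_k. \tag{5.9}$$

Regard the coefficients of $\gamma_k$ as matrices indexed by $(i,k)$, each restricted to its own case. The row and column sums in (5.8) are $O(2^\ell)$. Those in (5.9) are $O(K^{1/2}2^{-\ell(d-2)/2})$ if $d\ge3$, and $O(K^{3/2})$ if $d=2$. Since $2^\ell\simeq K^{1/d}$, all these sums are $O(K^\alpha)$. The Schur test, together with (5.1), (5.4) and (5.7), proves (5.6).

**The maps $F_t$.** Put $\mu=\lceil3\nu\Lambda\rceil$. Starting from zero, repeat the following pass $\mu$ times. For $s=0,\dots,\nu-1$, go through the leaves of the $s$th tree, and at each leaf add $\mu^{-1}v_s$ times the weight of that leaf. Let $F_tu$ be the sum after $t$ additions, and let $x_t$ be the node of the leaf used in the $t$th addition. Then, for some $0\le i<\mu$ and some $s$,

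$$F_tu=\frac i\mu\,u+\frac1\mu\Big(\sum_{s'<s}v_{s'}+\chi v_s\Big).$$

By (5.6), which includes the case $\chi=1$, we have $|F_tu|_A\le(1+\nu\Lambda/\mu)|u|_A\le\frac43|u|_A$. The final sum is $u$. This proves (a). Since $\mu\nu\lesssim K^\alpha$ trees are traversed, (b) follows as well.

Finally, let a run consist of the leaves below a maximal box of size at most $2^{K'-\ell}$, within one traversal of one tree. By (5.5), each traversal has $O(M^{d/4}2^{\ell d})=O(M^{d/4}K)$ runs. Only $O(1)$ cubes of $\mathcal D_{K'-\ell}$ come within distance $2$ of such a box. Let $Y$ consist of those $u\in U$ for which $u_0,\dots,u_{\nu-1}$ all vanish on these cubes. As $u_s\in\mathcal M_{K'-\ell}$, the codimension of $Y$ is bounded in terms of $d$. At every node, $F_tu$ is a linear combination of the values of the $u_s$ at that node. This proves (c). □
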